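\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\Alph{subsection}.\arabic{subsubsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Cov}{Cov}

\title{Tree-based synthetic controls:\\ An elementary proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
M\"uhlbach and Nielsen showed that a synthetic control built from a random forest consistently estimates the average treatment effect when the data form a mixing time series. We give a short, self-contained proof. A regression tree reproduces the mean of its training sample, so it is enough to compare the number of observations in each leaf with the probability of that leaf. One Chernoff bound on a uniform grid does this. The same bound yields their pointwise consistency theorem for the forest, under two conventions that we make explicit and show cannot be dropped. With $T_0$ pre-treatment periods, the minimum leaf size need only outgrow $(\log T_0)^2$, instead of $(\log T_0)^4$.
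\end{abstract}

\section{Introduction}

To evaluate a policy that affects a single country or firm, one has to predict what would have happened without it. Synthetic controls \citep{ADH} base this prediction on a weighted average of untreated units. \citet{MN} use a random forest \citep{Breiman} in place of the weighted average. Their Theorem~1 says that the forest is pointwise consistent, and their Theorem~2 concludes that the resulting estimator of the average treatment effect (ATE) is consistent.

Their proof has to overcome three obstacles. First, the leaves are chosen from the data, so leaf averages must be controlled over all rectangles at once. For this they use the multiscale family of rectangles of \citet{WW}. Second, the observations are dependent, which they handle with the Bernstein inequality of \citet{MPR} and the covariance inequality of \citet{Rio}. Third, the leaves must shrink, and pointwise consistency must be carried over to the post-treatment observations. Here they rely on \citet{DN} and \citet{Yu}.

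Later work has not, to our knowledge, removed these ingredients. \citet{ZLZ} treat randomly weighted forests for time series, again by means of the inequality of \citet{MPR}. \citet{BL} give elementary consistency proofs, but for independent data and honest trees, whose splits and leaf averages use separate samples. \citet{BPS} allow fully data-dependent leaves, but also assume independence and use Vapnik--Chervonenkis theory.

We show that none of the ingredients is needed. The main observation is that the third obstacle does not arise for the ATE. The fitted values of a tree average exactly to the pre-treatment mean, however poorly the tree fits. If the leaves are visited about as often after the treatment as before it, the counterfactual predictions have nearly the same average. The estimator is then close to the before-after difference in means, which is consistent by the ergodic theorem. For the first obstacle, the uniform grid of mesh $1/T_0$ suffices. For the second, we condition each observation on the past at a logarithmic lag and repeat the usual proof of the Chernoff bound.

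Section~\ref{sec:methods} describes the estimator and states the two theorems. Section~\ref{sec:compare} credits the ideas we borrow and compares the proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the assumptions and the complete proofs. Appendix~\ref{app:examples} gives two examples that delimit the pointwise theorem; the proofs do not depend on them.

\section{Synthetic Control Methods}\label{sec:methods}

\subsection{Framework}

We use the setting and notation of \citet{MN}. At time $t$, the outcomes of $N$ control units form a vector $X_t\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, where $\mathcal X_i\subseteq\mathbb R$ is the support of the $i$th entry. The treated unit has potential outcomes $Y^0_t$ without treatment and $Y^1_t$ with it. We see $Y_t^0$ for $1\le t\le T_0$ and $Y_t^1$ for $T_0<t\le T$. The processes $(X_t,Y^0_t)$ and $(Y_t^1)$ are stationary, and the ATE is $\tau=\E[Y^1_1]-\E[Y^0_1]$.

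Let $\hat f$ be an estimator of $f(x)=\E[Y_1^0\mid X_1=x]$ built from $\mathcal D_{T_0}=\{(X_t,Y_t^0):1\le t\le T_0\}$. The synthetic control estimator and the before-after estimator are
\[
\hat\tau=\frac1{T-T_0}\sum_{t=T_0+1}^T\bigl(Y^1_t-\hat f(X_t)\bigr),
\qquad
\tilde\tau=\frac1{T-T_0}\sum_{t=T_0+1}^TY^1_t-\frac1{T_0}\sum_{t=1}^{T_0}Y^0_t .
\]

\subsection{The tree-based method}

A tree is grown from the root $\mathcal X$ by repeatedly splitting a node $A$ into the children $\{x\in A:x^{(i)}\le z\}$ and $\{x\in A:x^{(i)}>z\}$. We call $i$ the direction of the split. The splits may depend in any measurable way on $\mathcal D_{T_0}$ and on a randomization $\Theta$ that is independent of the data process. The nodes left unsplit are the leaves. At $x$, the tree predicts the average of the $Y_t^0$, $1\le t\le T_0$, for which $X_t$ lies in the leaf of $x$. A forest $\hat f$ is the average of $B\ge1$ trees, all grown on $\mathcal D_{T_0}$.

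For $\alpha\in(0,1/2)$, $k\ge1$ and $m\ge2k$, an $(\alpha,k,m)$-forest is one whose trees satisfy four rules.
\begin{enumerate}[(i)]
\item Each leaf holds fewer than $m$ observations.
\item Each leaf holds at least $k$ observations.
\item Each child holds at least a fraction $\alpha$ of the observations of its parent.
\item Whenever a node is split, each direction has conditional probability at least $\rho$, given the data and the splits that produced the node. Here $\rho>0$ is a constant.
\end{enumerate}
The numbers $k$, $m$ and $B$ may vary with $T_0$.

\subsubsection{Theoretical results}

Assumptions (A) and (B) are stated in Appendix~\ref{app:proofs}. They are those of \citet{MN}, except that (B) no longer asks $f$ to be Lipschitz.

\paragraph*{Consistency of the forest}
The pointwise theorem needs two conventions that its original statement does not spell out. The first is that $\alpha$ is a constant. The second concerns only its almost sure clause, which depends on how the forests for different $T_0$ are related.

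We say that the forests \emph{share their draws} if $B$ is fixed and the following holds for each tree and each $x$. There are independent labels $U_1,U_2,\ldots\in\{0,\dots,N\}$, the same for all $T_0$, with $\Prob(U_j=i)\ge\rho$ for $i\ge1$, such that the $j$th split on the path to $x$, if there is one, has direction $i$ whenever $U_j=i\ge1$. For a given $x$, any tree obeying (iv) can be generated in this way without changing its law: give each label $i\ge1$ probability $\rho$, and use the label $0$ for the remaining probability.

\begin{theorem}\label{thm:forest}
Let $\hat f$ be an $(\alpha,k,m)$-forest with $\alpha$ constant, and let Assumption (A) hold. If $k/(\log T_0)^2\to\infty$ and $\log(T_0/m)/\log(\alpha^{-1})\to\infty$ as $T_0\to\infty$, then
\[
|\hat f(x)-f(x)|\le\delta_1+\delta_2(x),\qquad x\in\mathcal X,
\]
where
\begin{enumerate}[(1)]
\item $\delta_1$ and $\delta_2(x)$ are bounded by a constant;
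\item $\delta_1$ is free of $x$ and tends to $0$ almost surely;
\item for each $x$, $\delta_2(x)\to0$ in mean, and also almost surely if the forests share their draws.
\end{enumerate}
Hence $\hat f(x)\to f(x)$ in probability for every $x\in\mathcal X$, whether or not draws are shared.
\end{theorem}

\begin{remark}
Neither convention can simply be omitted. Appendix~\ref{app:examples} shows that pointwise consistency can fail if $\alpha\to0$. It also shows that, if the trees are redrawn independently for each $T_0$, the almost sure clause can fail for every choice of $\delta_1$ and $\delta_2$. Apart from that clause, our proof covers varying $\alpha$ whenever $\alpha\log(T_0/m)/\log(\alpha^{-1})\to\infty$.
\end{remark}

\paragraph*{Consistency of the ATE estimator}
The main result needs neither convention, because it uses only rule (ii). It contains Theorem~2 of \citet{MN}, whose hypotheses imply those below.

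\begin{theorem}\label{thm:ate}
Let $\hat f$ be any forest obeying rule (ii), and let Assumption (B) hold. There is a constant $K$, depending only on $N$ and the constants in (B), such that for $T>T_0\ge2$,
\begin{equation}\label{eq:ate}
\E|\hat\tau-\tilde\tau|\le K\Bigl(\frac{\log T_0}{\sqrt k}+\frac1{\sqrt{T-T_0}}\Bigr).
\end{equation}
If $T_0\to\infty$, $T-T_0\to\infty$ and $k/(\log T_0)^2\to\infty$, then $\hat\tau\to\tau$ in mean, and hence in probability.
\end{theorem}

\section{Comparing Proofs}\label{sec:compare}

\subsection{Related arguments}

The individual devices in our proof are known. Controlling all leaves of all trees at once is the strategy of \citet{WW}, brought to time series by \citet{DN}. Enclosing a set between two members of a finite family is the classical bracketing argument. Conditioning on a delayed past, so that a sum breaks into interleaved martingales, appears in \citet{AD}. Recombining such subsums by convexity goes back to \citet{Hoeffding}, and the first display in the proof of Lemma~\ref{lem:chernoff} is a form of a standard mixing inequality \citep{McLeish}. Counting the splits in each direction to shrink a leaf is due to \citet{Meinshausen}; see also \citet{WA} and \citet{DN}.

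\citet{GB} call a regression \emph{prediction unbiased} if its fitted values reproduce the sample mean. They use this property to protect imputation estimators against misspecification in randomized experiments. For synthetic controls with stationary data, \citet{CWZ} and \citet{VB} obtain such protection through a bias correction based on sample splitting. Our proof of Theorem~\ref{thm:ate} applies the same principle to the uncorrected forest.

\subsection{Comparison}

Table~\ref{tab:compare} lists what replaces each step of the original argument. The only outside results used in Appendix~\ref{app:proofs} are the inequalities of Markov and Jensen, the Borel--Cantelli lemmas and the ergodic theorem.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the Two Proofs}\label{tab:compare}
\begin{tabular}{p{2.7cm}p{5.9cm}p{4.9cm}}
\toprule
Step & \citet{MN} & This paper\\
\midrule
One rectangle & Inequalities of \citet{MPR} and \citet{Rio} & Chernoff bound, proved in Lemma~\ref{lem:chernoff}\\[3pt]
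All rectangles & Family of \citet{WW}; Lemmas 3 and 4 of \citet{DN} & Uniform grid and monotonicity, in Lemma~\ref{lem:rect}\\[3pt]
Shrinking leaves & Lemma 6 of \citet{DN} & One volume ratio, \eqref{eq:volume}\\[3pt]
The ATE & Theorem 1 and a lemma of \citet{Yu} & Identity \eqref{eq:identity} and a second moment\\
\bottomrule
\end{tabular}
\end{table}

The second step becomes short because we approximate sums rather than averages. After a shift of the outcome, sums are monotone in the rectangle, so a bound on the grid passes directly to every rectangle. No lower bound on the volume of a leaf is needed beforehand. The rate $\log T_0/\sqrt k$ in Lemma~\ref{lem:rect} is the same as in the original concentration lemma.

\section{Conclusion}\label{sec:conclusion}

The consistency of tree-based synthetic controls follows from one elementary concentration bound and the fact that trees preserve the sample mean. Balanced splits, random directions and smoothness of $f$ matter for the prediction at a given point, but play no part in the consistency of the average effect. Under stationarity, consistency therefore does not distinguish $\hat\tau$ from $\tilde\tau$. A comparison of their precision would need a finer bound than \eqref{eq:ate}.

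\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

Write $n=T_0$, $\F_t=\sigma((X_s,Y_s^0):s\le t)$ and $\F^t=\sigma((X_s,Y_s^0):s\ge t)$.

\subsection{Consistency of the forest}

\noindent\textbf{Assumption (A).}
\begin{enumerate}[label=(A\arabic*)]
\item $(X_t,Y_t^0)_{t\in\mathbb Z}$ is stationary, and for some $\gamma>0$,
\[
|\Prob(G\cap H)-\Prob(G)\Prob(H)|\le e^{-\gamma t},\qquad G\in\F_0,\ H\in\F^t,\ t\ge1.
\]
\item $|Y_t^0|\le M$ almost surely, for some constant $M>0$.
\item $f$ is Lipschitz continuous.
\item There are monotone bijections $\iota_i\colon\mathcal X_i\to[0,1]$ and a constant $\zeta>1$ such that $(\iota_i(X_t^{(i)}))_{i\le N}$ has a density on $[0,1]^N$ with values in $[\zeta^{-1},\zeta]$.
\end{enumerate}

We normalize in two ways. Applying $y\mapsto(y+M)/(2M)$ to the outcomes, with the partitions unchanged, divides all errors by $2M$. So we assume $0\le Y^0_t\le1$. Applying the $\iota_i$, we assume that $\mathcal X=[0,1]^N$ and that the law $\mu$ of $X_t$ has a density in $[\zeta^{-1},\zeta]$. Nodes are then \emph{rectangles}, meaning products of intervals of any type. Under (A3), $f$ remains continuous: each $\iota_i^{-1}$ is strictly monotone and its range, being a support, is closed, so it has no jumps.

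\begin{lemma}\label{lem:chernoff}
Assume (A1). Let $\xi_t=h(X_t,Y_t^0)$ for a measurable $h$ with values in $[0,1]$, and let $S=\sum_{t=1}^n\xi_t$. For every $\lambda\in(0,1]$ and integer $q\ge1$,
\[
\Prob\bigl(|S-\E S|>\lambda\,\E S+q^2/\lambda+2\bigr)\le2e^{-q}+2ne^{-\gamma q}.
\]
\end{lemma}

\begin{proof}
Put $p_t=\E[\xi_t\mid\F_{t-q}]$ and $V=\sum_{t=1}^np_t$. With $G=\{p_t>\E\xi_t\}\in\F_{t-q}$,
\[
\E|p_t-\E\xi_t|=2\Cov(\one_G,\xi_t)=2\int_0^1\Cov(\one_G,\one_{\{\xi_t>u\}})\,du\le2e^{-\gamma q}.
\]
By Markov's inequality, $|V-\E S|\le1$ except with probability $2ne^{-\gamma q}$.

Next let $\theta=\pm\lambda$ and $W_t=\theta(\xi_t-p_t)-\lambda^2p_t$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $\xi_t^2\le\xi_t$,
\[
\E[e^{W_t}\mid\F_{t-q}]\le\bigl(1+(\theta+\lambda^2)p_t\bigr)e^{-(\theta+\lambda^2)p_t}\le1 .
\]
Let $\Sigma_r$ be the sum of the $W_t$ with $1\le t\le n$ and $t\equiv r \pmod q$. As $W_t$ is $\F_t$-measurable, successive conditioning gives $\E e^{\Sigma_r}\le1$. By convexity,
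\[
\E\exp\Bigl(\frac1q\sum_{t=1}^nW_t\Bigr)\le\frac1q\sum_{r=1}^q\E e^{\Sigma_r}\le1 .
\]
Thus $\theta(S-V)-\lambda^2V\le q^2$ except with probability $e^{-q}$. Taking both signs, $|S-V|\le\lambda V+q^2/\lambda$ except with probability $2e^{-q}$. Combine this with $|V-\E S|\le1$.
\end{proof}

For a rectangle $R$, let $\#R$ be the number of $t\in\{1,\dots,n\}$ with $X_t\in R$. Let $\bar Y(R)$ be the average of the corresponding $Y_t^0$, and let $\bar f(R)=\mu(R)^{-1}\int_Rf\,d\mu$.

\begin{lemma}\label{lem:rect}
Assume (A1), (A2) and (A4). There is a constant $C=C(N,\gamma,\zeta)\ge2$ with the following property. If $n\ge2$ and $\lambda:=C\log n/\sqrt k\le1/6$, then on an event $\mathcal A_n$ of probability at least $1-n^{-2}$, every rectangle $R$ with $\#R\ge k$ satisfies
\begin{equation}\label{eq:rect}
|n\mu(R)-\#R|\le3\lambda\,\#R
\qquad\text{and}\qquad
|\bar Y(R)-\bar f(R)|\le6\lambda .
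\end{equation}
\end{lemma}

\begin{proof}
Let $S_0(R)=\#R$ and $S_1(R)=\sum_{t=1}^nY_t^0\one_R(X_t)$. Their means are $s_0(R)=n\mu(R)$ and $s_1(R)=n\int_Rf\,d\mu$. All four are nondecreasing in $R$.

Partition $[0,1]$ into $n$ intervals of length $1/n$. A \emph{grid rectangle} is a rectangle whose sides are unions, possibly empty, of these intervals. There are at most $n^{2N}$ of them. Take $q=\lceil C_0\log n\rceil$, with $C_0$ so large that
\[
2n^{2N}(2e^{-q}+2ne^{-\gamma q})\le n^{-2}\qquad\text{for all }n\ge2,
\]
and then $C$ so large that $(C\log n)^2\ge q^2+2+4N\zeta$ for all $n\ge2$. Let $\mathcal A_n$ be the event that $|S_j-s_j|\le\lambda s_j+q^2/\lambda+2$ for $j=0,1$ on all grid rectangles. By Lemma~\ref{lem:chernoff}, $\Prob(\mathcal A_n)\ge1-n^{-2}$.

Any rectangle $R$ lies between grid rectangles $R_-\subseteq R\subseteq R_+$ with $\Leb(R_+\setminus R_-)\le2N/n$, so that $s_j(R_+)-s_j(R_-)\le2N\zeta$. Since $S_j(R_-)\le S_j(R)\le S_j(R_+)$, on $\mathcal A_n$ we get
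\[
|S_j(R)-s_j(R)|\le\lambda s_j(R)+q^2/\lambda+2+4N\zeta\le\lambda\bigl(s_0(R)+k\bigr),\qquad j=0,1 .
\]
Suppose $\#R\ge k$. The case $j=0$ gives $s_0(R)\le\frac{1+\lambda}{1-\lambda}\#R\le2\,\#R$, so the right side is at most $3\lambda\,\#R$. This proves the first claim and shows that $\mu(R)>0$. As $s_1=\bar fs_0$ and $0\le\bar f\le1$,
\[
\#R\,|\bar Y(R)-\bar f(R)|\le|S_1(R)-s_1(R)|+|S_0(R)-s_0(R)|\le6\lambda\,\#R. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
We have $\lambda\to0$; put $\mathcal A_n=\emptyset$ for the finitely many $n$ to which Lemma~\ref{lem:rect} does not apply. Every node contains a leaf and so at least $k$ observations. On $\mathcal A_n$, each node $A$ therefore has $\frac12\#A\le n\mu(A)\le\frac32\#A$. By rule (iii), either child $A'$ of $A$ satisfies
\begin{equation}\label{eq:volume}
\frac{\Leb(A')}{\Leb(A)}\ge\frac{\mu(A')}{\zeta^2\mu(A)}\ge\frac{\#A'}{3\zeta^2\,\#A}\ge\frac{\alpha}{3\zeta^2}=:c .
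\end{equation}
A split in direction $i$ thus leaves each child at most a fraction $1-c$ of the $i$th side. Let $D_{b,i}$ count the splits in direction $i$ on the path to $x$ in tree $b$. On $\mathcal A_n$, the leaf of $x$ in that tree has all sides at most $r_b=\max_i(1-c)^{D_{b,i}}$.

Let $\omega_x(r)=\sup\{|f(z)-f(x)|:\|z-x\|_\infty\le r\}$, which is at most $1$ and tends to $0$ with $r$. By the second bound in \eqref{eq:rect}, $|\hat f(x)-f(x)|\le\delta_1+\delta_2(x)$, where
\[
\delta_1=6\lambda\one_{\mathcal A_n}+\one_{\mathcal A_n^c},
\qquad
\delta_2(x)=\frac1B\sum_{b=1}^B\omega_x(r_b).
\]
Both are at most $1$, and $\delta_1\to0$ almost surely by the first Borel--Cantelli lemma. This gives (1) and (2).

A node at depth $j$ holds at least $\alpha^jn$ observations. By rule (i), each path therefore has at least $d=\lfloor\log(n/m)/\log(\alpha^{-1})\rfloor$ splits, and $d\to\infty$. Applying rule (iv) to the first $d$ splits in turn gives $\E[(1-c)^{D_{b,i}}]\le(1-\rho c)^d$. By Markov's inequality, for any $\eta>0$,
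\[
\E[\delta_2(x)]\le\omega_x(\eta)+N(1-\rho c)^d/\eta .
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $\delta_2(x)\to0$ in mean.

If the forests share their draws, $D_{b,i}$ is at least the number of $j\le d$ with $U_j=i$. This tends to infinity almost surely by the second Borel--Cantelli lemma. Each of the finitely many $r_b$ then tends to $0$ almost surely, and so does $\delta_2(x)$.
\end{proof}

\subsection{Consistency of the ATE estimator}

\noindent\textbf{Assumption (B).}
\begin{enumerate}[label=(B\arabic*)]
\item $(Y_t^1)_{t\in\mathbb Z}$ is stationary and ergodic, with $\E|Y^1_t|<\infty$.
\item $(X_t,Y_t^0)_{t\in\mathbb Z}$ is stationary, and for some $\gamma>0$,
\[
\beta(t):=\E\Bigl[\sup_{H\in\F^t}|\Prob(H\mid\F_0)-\Prob(H)|\Bigr]\le e^{-\gamma t},\qquad t\ge1.
\]
\item (A2) and (A4) hold.
\end{enumerate}
Integrating $\Prob(H\mid\F_0)-\Prob(H)$ over $G\in\F_0$ shows that (B2) implies (A1). The next proof uses the first bound in \eqref{eq:rect}, and does not use Theorem~\ref{thm:forest}.

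\begin{proof}[Proof of Theorem~\ref{thm:ate}]
Put $L=T-n$, $\bar Y=n^{-1}\sum_{t=1}^nY_t^0$ and $g=\hat f-\int\hat f\,d\mu$. Then
\begin{equation}\label{eq:decomp}
\tilde\tau-\hat\tau=\Bigl(\int\hat f\,d\mu-\bar Y\Bigr)+\frac1L\sum_{t=n+1}^Tg(X_t).
\end{equation}

Consider the first term. If $\hat f$ is a single tree, then, summing over its leaves,
\begin{equation}\label{eq:identity}
\int\hat f\,d\mu-\bar Y=\sum_A\Bigl(\mu(A)-\frac{\#A}{n}\Bigr)\bar Y(A).
\end{equation}
Let $\lambda$ be as in Lemma~\ref{lem:rect}. If $\lambda\le1/6$, then on $\mathcal A_n$ this sum is at most $3\lambda\sum_A\#A/n=3\lambda$ in absolute value. Averaging gives the same bound for a forest. The term is always bounded by $1$, and $k\le n$, so its mean absolute value is at most $3\lambda+n^{-2}\le6\lambda$. If $\lambda>1/6$, the bound $6\lambda$ is trivial.

For the second term we may fix the value of $\Theta$, which is independent of the data. The function $g$ is then determined by $\F_n$, with $|g|\le1$ and $\int g\,d\mu=0$. For $n<s<t$, let $\nu$ be the conditional law of $X_t$ given $\F_s$. Then
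\[
\bigl|\E[g(X_s)g(X_t)]\bigr|
=\Bigl|\E\Bigl[g(X_s)\int g\,d(\nu-\mu)\Bigr]\Bigr|
\le2\,\E\sup_{J}|\nu(J)-\mu(J)|\le2\beta(t-s),
\]
where $J$ runs over the Borel sets. Hence the second term of \eqref{eq:decomp} has second moment at most $\bigl(1+4\sum_{j\ge1}\beta(j)\bigr)/L$. This proves \eqref{eq:ate}.

Finally, $(Y^1_t)$ is ergodic by (B1), and $(Y_t^0)$ is ergodic because it is mixing. By stationarity and the mean ergodic theorem, $\E|\tilde\tau-\tau|\to0$ as $n,L\to\infty$. Together with \eqref{eq:ate}, this gives $\E|\hat\tau-\tau|\to0$.
\end{proof}

\section{Further considerations}\label{app:examples}

We show that the two conventions in Theorem~\ref{thm:forest} cannot be dropped. In both examples the $X_t$ are independent and uniform on $[0,1]^N$, and $Y_t^0=X_t^{(1)}$. Thus $f(x)=x^{(1)}$ and Assumption (A) holds. We take $B=1$ and $n$ large. Both examples meet the original growth conditions, $k/(\log n)^4\to\infty$ and $\log(n/m)/\log(\alpha^{-1})\to\infty$.

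\subsection{A vanishing balance parameter}

Let $N=2$, $\alpha=(\log n)^{-2}$, $k=\lceil(\log n)^5\rceil$ and $m=\lceil\sqrt n\rceil$. Split each node $A$ with $\#A\ge m$ in a direction chosen by a fair coin. In direction 2, cut at the sample median. In direction 1, send $\lceil\alpha\,\#A\rceil$ observations to the right child. Rules (i)--(iv) hold.

The path to the origin has at most $\log_2n$ splits in direction 2. With probability tending to one, it therefore has at most $4\log_2n$ splits in all. On $\mathcal A_n$, by \eqref{eq:rect}, each split in direction 1 removes at most a fraction $6\alpha$ of the first side. With probability tending to one, the first side of the leaf is thus $[0,v]$ with $v\ge1-24\alpha\log_2n$, which tends to $1$. By \eqref{eq:rect} again, $\hat f(0)\to1/2$ in probability, whereas $f(0)=0$.

\subsection{Independently redrawn trees}

Let $N=3$ and $\alpha=1/3$. For $n$ in $I_d=\{4^d,\dots,4^{d+1}-1\}$, grow a complete tree of depth $d$ by median cuts. Draw the directions uniformly, independently across nodes and across $n$. Rules (i)--(iv) hold with $k=\lfloor n2^{-d}\rfloor$ and $m=2k$.

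Let $E_n$ be the union of the leaves never cut in direction 1, and let $Z_n$ be their number. That such leaves can persist is noted by \citet[Proposition 2.23]{BL}. For each $x$, the events $\{x\in E_n\}$, $n\in I_d$, are independent with probability $p=(2/3)^d$. Also, $Z_n$ is generation $d$ of a branching process with two children with probability $2/3$ and none otherwise. The usual variance formula gives $\E[((3/4)^dZ_n)^2]\le3$. On $\mathcal A_n$, every leaf has volume at most $3\cdot2^{-d}$, so $\Leb(E_n)/p\le3(3/4)^dZ_n$. Moreover, on $\mathcal A_n$ we have $\hat f\ge1/2-6\lambda$ throughout $E_n$.

Suppose that $|\hat f(x)-f(x)|\le\delta_1+\delta_2(x)$, with $\delta_1\to0$ in probability and $\delta_2(x)\to0$ almost surely for each $x$. Put $G_n=\mathcal A_n\cap\{\delta_1\le1/8\}$, so that $\Prob(G_n)\to1$. Let $H=\{x:x^{(1)}\le1/8\}$ and
\[
Q_d(x)=\frac1{p|I_d|}\sum_{n\in I_d}\one_{G_n}\one_{\{x\in E_n\}} .
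\]
For $x\in H$ and $n$ large, $G_n\cap\{x\in E_n\}$ forces $\delta_2(x)\ge1/8$. Hence $Q_d(x)\to0$ almost surely. Since $\E[Q_d(x)^2]\le1+1/(p|I_d|)\le2$, also $\E[Q_d(x)]\to0$. By bounded convergence, $\int_H(1-\E[Q_d(x)])\,dx\to1/8$. But the Cauchy--Schwarz inequality gives
\begin{align*}
\int_H\bigl(1-\E[Q_d(x)]\bigr)\,dx
&\le\max_{n\in I_d}\frac{\E[\Leb(E_n)\one_{G_n^c}]}{p}\\
&\le\max_{n\in I_d}\Bigl(\frac1{pn^2}+3\sqrt{3\,\Prob(G_n^c)}\Bigr)\longrightarrow0,
\end{align*}
a contradiction.

\end{document}
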